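# Phase retrieval without knowledge of the support: almost-sure uniqueness among functions with a gap

Claude

*Autonomous unpublished manuscript*

It is shown that almost every function on the line with compact, disconnected support is determined by its Fourier modulus, up to the usual equivalences, among *all* functions with compact, disconnected support. The gaps may be arbitrarily short, and their number, positions and lengths need not be known. Consequently, almost every nonnegative function whose autocorrelation has compact, disconnected support is unique among all nonnegative functions. For supports made of two intervals, the resulting threshold on the length of the gap is sharp. A factorization theorem extends the method to data degraded by an unknown blur. "Almost every" is meant in a sense that gives probability one when, for example, a Brownian path is added to the object on an interval of its support.

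## INTRODUCTION

Phase retrieval asks for a function $f$ when only the modulus of

$$F(u)=\int_{-\infty}^{\infty}f(x)e^{-iux}\,dx$$

is known. Here $f$ is a square-integrable function of one variable with compact support, so $F$ extends to an entire function of $w=u+iv$. By the theorem of Hofstetter [1] and Walther [2], the compactly supported solutions arise by replacing an arbitrary set of nonreal zeros of $F$ by their conjugates. There is usually a continuum of them.

Greenaway [3] and Bates [4] proposed that a gap in the support removes this ambiguity. Greenaway's argument covers only finitely many flipped zeros, and Crimmins and Fienup [5] showed that it fails for infinitely many. Further examples are given by Novikov and Xu [6].

Crimmins and Fienup [7] then proved almost-sure uniqueness among functions supported in a *given* union of intervals, provided that the intervals satisfy a separation condition. Reconstruction methods for separated objects have since been developed [8]. In astronomy, however, the support is not given: one knows the autocorrelation, and one knows that the object is nonnegative. For this problem, Ref. 7 reports uniqueness for two-part objects whose transforms share no nonreal zero and whose autocorrelation, of extent $[-d,d]$, vanishes on the whole range $d/3\le|x|<d/2$.

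More is known for objects that depend on finitely many parameters. Jaganathan, Oymak and Hassibi [9] treat finite sequences with nonuniform support by counting dimensions, and their result is the discrete precedent for Theorem 1 below. Beinert and Plonka [10] treat sequences with some time-domain information, and Beinert [11] shows that nonnegativity alone does not give uniqueness for sequences. Xia and Xu [12] prove almost-sure uniqueness among indicator functions of finite unions of intervals. These arguments do not handle a continuum of zero flips.

In this paper both the separation condition and the knowledge of the support are removed. It is shown that, for almost every $f$, no inequivalent compactly supported solution has a gap anywhere. For nonnegative objects it follows that any gap in the support of the autocorrelation almost always gives uniqueness. This condition can be read from the data.

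## EQUIVALENT SOLUTIONS, GAPS, AND NEGLIGIBLE SETS

Transforms are denoted by capital letters. Put

$$\tilde f(x)=\overline{f(-x)},\qquad F^*(w)=\overline{F(\overline w)},\qquad D=-i\,d/dx .$$

The autocorrelation $f*\tilde f$ has transform $FF^*$, and $q(D)f$ has transform $qF$ for any polynomial $q$. We write $g\approx f$, and call the two functions *equivalent*, if $g$ is a translate of $f$ or of $\tilde f$ times a constant of modulus one.

The *hull* of a compactly supported function or distribution $g$ is the smallest closed interval containing its support. A *gap* of $g$ is an open interval $J$ on which $g$ vanishes and which has points of the support on both sides. A gap splits $g$ into a left part $g_-$ and a right part $g_+$.

Let $A$ be a compact set containing an open interval $I$. Let $L^2(A)$ denote either the real or the complex square-integrable functions that vanish outside $A$. A *test direction* is a real function in $C_c^\infty(I)$.

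*Definition:* A subset of $L^2(A)$ is *negligible* if it is covered by countably many universally measurable sets $\mathcal N_l$ with the following property. For each $l$ there is a finite-dimensional space $V_l$ of test directions such that $\mathcal N_l$ meets every translate of $V_l$ in a set of Lebesgue measure zero. A statement holds for *almost all* $f$ if it holds outside a negligible set.

For tuples in $L^2(A_1)\times\dots\times L^2(A_m)$ the definition is the same, with tuples of test directions.

This is a stronger form of prevalence [13], and it has a direct probabilistic meaning. Suppose that the law of a random $f$ has the same null sets as each of its translates by a test direction. Fubini's theorem gives

$$\int_{V_l}\Pr(f+\chi\in\mathcal N_l)\,d\chi=0,$$

and hence $\Pr(f\in\mathcal N_l)=0$. By the Cameron–Martin theorem, this applies to any fixed function plus a Brownian path restricted to $I$ or to $A$. The conclusion survives conditioning on an event of positive probability, such as positivity. In particular, no ball in the supremum norm is negligible.

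## THE THEOREMS

Throughout, $A$ and $A_1,\dots,A_m$ are arbitrary compact sets with nonempty interior.

**Theorem 1:** *For almost all $f\in L^2(A)$ the following holds. If $g$ has compact support, $|G(u)|=|F(u)|$ for all real $u$, and $g$ has a gap, then $g\approx f$. The same conclusion holds if $g$ merely agrees with a polynomial on some open subinterval of its hull.*

Thus, if $f$ has disconnected support, it is almost always the only compactly supported solution that does, up to equivalence. The words "almost all" cannot be omitted [5]. The proof is in Appendix A.

Now let $f$ and $g$ be nonnegative integrable functions with the same autocorrelation, and let $f$ have compact support. No cancellation occurs, so the support of the autocorrelation is the closure of $\operatorname{supp}g-\operatorname{supp}g$. Hence $g$ has compact support. If that support were an interval, the support of the autocorrelation would be an interval too. This gives the following corollary.

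**Corollary 1:** *For almost all real $f\in L^2(A)$ the following holds. If $f\ge0$ and $f*\tilde f$ has disconnected support, then every nonnegative integrable $g$ with $|G|=|F|$ on the real line is equivalent to $f$.*

The hypothesis on the autocorrelation holds whenever $f\ge0$ has two or more nonzero parts satisfying the separation condition of Ref. 7. For two intervals, that condition says that the gap is longer than each interval. The next theorem, proved in Appendix B, shows that this threshold cannot be lowered.

**Theorem 2:** *Let $A$ be the union of two disjoint closed intervals of positive length, and suppose that the gap is shorter than the longer interval. Then there is a ball, in the supremum norm, of positive functions on $A$, each of which has the same Fourier modulus as an inequivalent nonnegative function.*

For example, nonnegativity almost always determines a positive object on $[0,10]\cup[21,31]$. It fails with positive probability on $[0,10]\cup[19,29]$.

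Generic polynomials in two variables are irreducible. This explains uniqueness in discrete two-dimensional phase retrieval [14] and blind deconvolution [15]. The proof of Theorem 1 gives a one-dimensional substitute.

**Theorem 3:** *For almost all $(f_1,\dots,f_m)\in L^2(A_1)\times\dots\times L^2(A_m)$, the function*

$$\Pi=F_1F_1^*\cdots F_mF_m^*$$

*has only simple zeros, and the following holds. Let $g$ be a compactly supported distribution such that $\Pi/G$ is entire. Suppose that $g$ has a gap for which $G_-$ and $G_+$ have no common nonreal zero. Then $G$ is $Ce^{icw}$, with $c$ real, times a product of some of the $2m$ factors of $\Pi$.*

The condition on $G_\pm$ is the one used in Ref. 7. Almost every $f$ satisfies it at each of its own gaps (Lemma 1).

Take $m=2$, with an object $f$ and a blur $k$. Suppose that $|GH|=|FK|$ on the real line, where $g$ has a gap as in Theorem 3 and $h\in L^2$ has compact support. Then $GG^*HH^*=\Pi$. Since $\Pi$ has simple zeros and both $G$ and $H$ have zeros, $G$ contains exactly one of the four factors. This proves the following.

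**Corollary 2:** *For almost all $(f,k)\in L^2(A_1)\times L^2(A_2)$ the following holds. Let $g,h\in L^2$ have compact support, and let $g$ have a gap for which $G_-$ and $G_+$ have no common nonreal zero.*

*(a) If $|GH|=|FK|$ on the real line, then $g$ is equivalent to a multiple of $f$ or of $k$. If $k$ has connected support, only the first case occurs.*

*(b) If $g*h=f*k$, then $(g,h)$ is $(f,k)$ or $(k,f)$, up to reciprocal constant factors and opposite translations.*

## CONCLUSIONS

The mere fact that a compactly supported one-dimensional object has a gap almost always determines it from its Fourier modulus. For a nonnegative object, a gap in the measured autocorrelation certifies this fact. No weaker condition on the support of the autocorrelation would suffice, because in Theorem 2 that support is an interval.

The results concern uniqueness only. They give neither a stability estimate nor an algorithm, and, unlike Ref. 7, they give no test that applies to an individual $f$. For nonnegative objects on two intervals, the case in which the gap exactly equals the longer interval is not decided here. Nor are supports of three or more intervals with connected difference set classified.

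## APPENDIX A. PROOF OF THEOREMS 1 AND 3

There are only $2^n$ ways to choose among the first $n$ zeros, while the remaining zeros affect a suitable test for a gap only by $e^{-cn}$. If solutions with gaps occurred with positive probability, a gap would therefore survive some infinitesimal perturbation of $f$. An algebraic identity turns this into survival along a whole complex line of perturbations. Analytic continuation along that line exchanges finitely many zeros, and Greenaway's argument then applies.

We use three standard facts [16]. Let $g\ne0$ be a distribution with hull $[a,b]$, and put $\eta_g(v)=\max(av,bv)$.

(i) We have $|G(w)|\le C(1+|w|)^Ce^{\eta_g(v)}$. Conversely, every entire function with such a bound is the transform of a distribution supported in $[a,b]$.

(ii) As $\rho\to\infty$, $\rho^{-1}\log|G(\rho w)|\to\eta_g(v)$ in $L^1_{\rm loc}(\mathbb C)$, and $G$ has $(b-a)\rho/\pi+o(\rho)$ zeros in $|w|\le\rho$. (The case of distributions follows from that of measures by convolution with a test function.)

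(iii) Consequently $D^dg$ has the same hull as $g$. Also, by Hadamard's theorem, two such transforms with the same zeros differ by a factor $Ce^{icw}$ with $c$ real.

After translating the sets $A_j$ and shrinking their intervals, we may assume that they share an interval $I$ centered at $0$. Fix a real, even, nonzero $\psi\in C_c^\infty(I)$, so that $\Psi^*=\Psi$. If $q$ is a real even polynomial, then $q(D)\psi$ is a test direction. We write $|q|$ for the Euclidean norm of the coefficients of $q$.

### 1. Regular tuples

Call $(f_1,\dots,f_m)$ *regular* if it has the following properties.

(R1) The interior of the hull of each $f_j$ contains $\operatorname{supp}\psi$.

(R2) No two of $\Psi,F_1,F_1^*,\dots,F_m,F_m^*$ have a common zero.

(R3) For each $j$ and each integer $l\ge0$, the function $\mu=F_j/(w^{2l}\Psi)$ satisfies

$$\iint|\mu(w)|^{-1/2}(1+|w|)^{-3}\,du\,dv<\infty,\qquad \inf_{\mu'(z)=0}(1+|z|)^2|\mu(z)|>0 .$$

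For a regular tuple the zeros of $\Pi$ are simple and nonreal.

**Lemma 1:** *Almost all tuples are regular. Moreover, for almost all $f$, the functions $F_-$ and $F_+$ belonging to any gap have no common zero.*

*Proof.* Each of the following events occurs at most once on every line parallel to a suitable test direction:

- $f_j$ vanishes on a given rational subinterval of $I$;
- $F_j$ vanishes at a given zero of $\Psi$;
- $F_j\equiv F_j^*$ (use an odd test direction).

Discard these countably many events. Then (R1) holds.

Replace $f_j$ by $f_j+s\psi$, with $s$ real. A zero that $F_j+s\Psi$ shares with another factor of $\Pi$ must be a zero of $F_j-F_j^*$, or of $F_i$ or $F_i^*$ with $i\ne j$. These points form a countable set independent of $s$, and each is a zero of $F_j+s\Psi$ for at most one $s$. This gives (R2).

The last assertion follows in the same way. It suffices to consider gaps with rational endpoints. Each gap lies to one side of $I$, and the part on its far side does not depend on $s$.

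For (R3), replace $f_j$ by $f_j+sD^{2l}\psi$, which replaces $\mu$ by $\mu+s$. For every complex $a$ we have $\int_{-T}^T|a+s|^{-1/2}ds\le4\sqrt T$. Hence the integral in (R3) is finite for almost every $s$.

The critical points $z$ of $\mu+s$ do not depend on $s$. They are zeros of the Wronskian of $F_j$ and $w^{2l}\Psi$, which is of exponential type and, by (R1), not identically zero. Thus $\sum(1+|z|)^{-2}<\infty$. The Borel–Cantelli lemma now gives the second condition for almost every $s$. ∎

From now on all tuples are regular. We perturb one coordinate, denoted by $f$, and hold the others fixed. Each lemma applies to every coordinate in turn.

### 2. Motion of the zeros

**Lemma 2:** *Let $\mathcal B$ be a ball about $0$ in the complex polynomials of degree at most $N$. There is an $R$ such that, for $q\in\mathcal B$, the function $F+q\Psi$ has no zeros on $|w|=R$, and its zeros outside this circle are simple. They are given by holomorphic functions $z_n(q)$ satisfying*

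$$\sup_{q\in\mathcal B}|z_n(q)-z_n(0)|=O(n^{-a})\qquad\text{for every }a, \tag{1}$$

*where the zeros $z_n(0)$ of $F$ are numbered by increasing modulus. If $\mathcal B$ is small, all the zeros are simple and holomorphic in $q$. The same statements hold for $F^*+q\Psi$.*

*Proof.* By (ii), $|z_n(0)|$ is comparable to $n$. For $a\ge2$ let $U_a$ be the union of the discs $|w-z_n(0)|<n^{-a}$. Arbitrarily large circles about $0$ avoid $U_a$, and the component containing $z_n(0)$ has diameter $O(n^{1-a})$.

A point $w\notin U_a$ is at distance at least $c(1+|w|)^{-a}$ from the zeros of $F$. The sub-mean-value inequality and (R3) therefore give

$$|w^{2l}\Psi(w)/F(w)|^{1/2}\le C_l(1+|w|)^{3+2a},\qquad w\notin U_a .$$

Since $l$ is arbitrary, $\Psi/F$ decreases faster than any power outside $U_a$. Hence the distant zeros of $F+q\Psi$ lie in $U_a$, and each distant component contains a number of them that is independent of $q$.

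To see that they are simple, choose $2l\ge N+4$ and put $\mu=F/(w^{2l}\Psi)$. Let $z$ be a zero of $F+q\Psi$ with $r=|z|$ large. By (R2), $\Psi(z)\ne0$, so

$$\mu(z)=-q(z)/z^{2l}=O(r^{-4}).$$

Let $\Omega$ be the component of $\{|\mu|<r^{-3}\}$ containing $z$. Since $|\mu|>1$ at distant points outside $U_2$, the set $\Omega$ lies within distance one of $z$. By (R3) it contains no critical point of $\mu$. The proper map $\mu$ from $\Omega$ to the disc of radius $r^{-3}$ is therefore conformal.

On $\Omega$ we have $q/w^{2l}=O(r^{-4})$. By Rouché's theorem, $\mu+q/w^{2l}$ has exactly one zero, counted with multiplicity, in the part of $\Omega$ where $|\mu|<r^{-3}/2$. Thus $z$ is simple.

As $\mathcal B$ is simply connected, the distant zeros are single-valued holomorphic functions of $q$. For large $n$, continuity keeps $z_n(q)$ in one component of $U_a$, which gives (1). The finitely many other zeros stay simple when $q$ is small. Conjugation gives the statements for $F^*$. ∎

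Number the zeros of $\Pi$ as $\zeta_1,\zeta_2,\dots$ by increasing modulus. For small $q$, let $\zeta_n(q)$ be the corresponding zero of $F+q\Psi$ or $F^*+q\Psi$. For zeros of the other factors put $\zeta_n(q)=\zeta_n$. With $\Lambda=2\sum_j\operatorname{diam}A_j$, fact (ii) gives

$$|\zeta_n(q)|\ge3n/\Lambda\qquad\text{for large }n. \tag{2}$$

### 3. Divisors

A *divisor* is a nonzero compactly supported distribution $g$ such that $w^d\Pi/G$ is entire for some $d$. Given a divisor, let $S=\{n:G(\zeta_n)=0\}$ and define

$$G_q(w)=G(w)\prod_{n\in S}\frac{w-\zeta_n(q)}{w-\zeta_n}. \tag{3}$$

By (1), this function is entire in $w$ and holomorphic in $q$, and the product is uniformly bounded outside the discs $|w-\zeta_n|<n^{-2}$. The diameters of these discs add up to less than $4$, so every point is the center of a circle of radius at most $4$ that avoids them. The maximum principle gives

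$$|G_q(w)|\le C\max_{|w'-w|\le4}|G(w')|. \tag{4}$$

Thus $G_q$ is the transform of a distribution $g_q$ supported in the hull of $g$. The constant $C$ does not depend on $g$. It also serves for all nearby regular base points $f+t(D)\psi$, with $t$ real, even and of bounded degree, when their zeros are labeled $\zeta_n(t)$.

For small complex constants $s$ write

$$G_{q+s}=\sum_{i\ge0}s^iY_{i,q},\qquad Y_i=Y_{i,0}.$$

Let $y_i$ be the distribution with transform $Y_i$, so that $y_0=g$.

**Lemma 3:** *As formal power series in the coefficients of $q$,*

$$G_q(w)=E_q(w)\sum_{i\ge0}q(w)^iY_i(w), \tag{5}$$

*where $E_q$ has constant term $1$ and all its coefficients are polynomials in $w$.*

*Proof.* Let $\zeta_n$ be a zero of $\Phi\in\{F,F^*\}$. Take a small circle about $\zeta_n$, a point $w$ outside it, and $q$ small. Cauchy's formula gives

$$\log\frac{w-\zeta_n(q)}{w-\zeta_n}=\frac1{2\pi i}\oint\log\Bigl(1+\frac{q(z)\Psi(z)}{\Phi(z)}\Bigr)\frac{dz}{w-z}.$$

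The part of degree $l$ in $q$ is

$$\frac{(-1)^{l-1}}{2\pi i\,l}\oint q(z)^l\Bigl(\frac{\Psi(z)}{\Phi(z)}\Bigr)^l\frac{dz}{w-z}.$$

Replacing $q(z)^l$ by $q(w)^l$ changes this by a polynomial in $w$ of degree at most $lN$.

Now sum over $n\in S$. By (1) and Cauchy's estimates, both the original and the modified series converge for $w$ in an open set. Their difference is a limit of polynomials of bounded degree, and so is a polynomial. Hence $\log(G_q/G)$ differs by a series with polynomial coefficients from the result of substituting $s=q(w)$ in $\log(G_s/G)$. Exponentiation gives (5). ∎

Apply (5) to $s+\tau q$ and take the coefficient of $\tau s^i$. This gives

$$\frac{d}{d\tau}Y_{i,\tau q}\Big|_{\tau=0}=(i+1)\,qY_{i+1}+\sum_{l\le i}a_lY_l, \tag{6}$$

where the $a_l$ are polynomials.

### 4. Two estimates

For a bounded open interval $J$, let $J_\delta$ be the set of its points at distance more than $\delta$ from its ends. We shall use bounds of the form

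$$|H(w)|\le M(1+|w|)^Me^{M|v|}. \tag{7}$$

**Lemma 4:** *Let $h$ vanish on $J$, and let $H$ satisfy (7). Let $\Theta$ be holomorphic on $|w|\le\rho$, where $\rho\ge1$, with $|\Theta|\le Me^{\delta\rho/8}$. Then, for $x\in J_\delta$,*

$$\Bigl|\int_{-\rho}^{\rho}\Theta(u)H(u)e^{ixu}e^{-\delta u^2/(4\rho)}\,du\Bigr|\le C\rho^Ce^{-\delta\rho/8},$$

*where $C$ depends only on $M$, $J$ and $\delta$.*

*Proof.* Split $h$ into its parts $h_-$ and $h_+$ to the left and right of $J$. Do this with fixed smooth cutoffs that reach at most $\delta/2$ into $J$. By (7), $h$ is supported in $[-M,M]$ and has order and norm bounded in terms of $M$. Therefore

$$|H_-(w)e^{ixw}|\le C(1+|w|)^Ce^{-\delta v/2},\qquad v\ge0 .$$

Move the integral containing $H_-$ to the upper semicircle $|w|=\rho$. There $\operatorname{Re}w^2\ge\rho^2-2\rho v$, so the Gaussian factor has modulus at most $e^{-\delta\rho/4+\delta v/2}$. This gives the required bound. For $H_+$ use the lower semicircle. ∎

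**Lemma 5:** *Let $E\subset\mathbb R^\kappa$ have positive outer measure, and let $\gamma\kappa>\log2$. Suppose that each $t\in E$ is assigned a set $S(t)$ of positive integers and a point $\xi(t)$ of a fixed Euclidean space. Then there are $t,t_\nu\in E$ and integers $n_\nu\to\infty$ such that*

$$t_\nu\to t,\qquad \xi(t_\nu)\to\xi(t),\qquad |t_\nu-t|\ge e^{-\gamma n_\nu},$$

*and $S(t_\nu)$ agrees with $S(t)$ on $\{1,\dots,n_\nu\}$.*

*Proof.* Suppose not. Then for each $t\in E$ there are an integer $n_0$ and a rational ball $U$ containing $(t,\xi(t))$ with the following property. Whenever $(t',\xi(t'))\in U$ and $S(t')$ agrees with $S(t)$ up to some $n\ge n_0$, we have $|t'-t|<e^{-\gamma n}$.

For every $n\ge n_0$, the points that share a pair $(n_0,U)$ are covered by $2^n$ balls of radius $e^{-\gamma n}$. They therefore form a null set. There are countably many pairs, so $E$ is null, a contradiction. ∎

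### 5. Persistence of a gap

An *exponential polynomial* on $J$ is a distribution annihilated there by $P(D)$ for some polynomial $P\ne0$. It is analytic on $J$.

Suppose that $y_0,\dots,y_i$ are exponential polynomials on $J$. Let $P_i$ be the monic polynomial of least degree for which $P_i(D)$ annihilates all of them on $J$. Let $\sigma_i$ be the product of the distinct linear factors of $P_i$.

**Lemma 6:** *Fix $J$, an integer $j\ge0$, and $0<\delta<|J|/2$. Put $\kappa=\lceil7\Lambda/\delta\rceil$. For almost all tuples the following holds. If $g$ is a divisor for which $y_0,\dots,y_j$ are exponential polynomials on $J$, then there is a real even polynomial $q\ne0$ of degree less than $2\kappa$ such that*

$$(q\sigma_iP_i)(D)\,y_{i+1}=0\quad\text{on }J_\delta,\qquad i=0,\dots,j. \tag{8}$$

It is important that $\kappa$ does not depend on $j$.

*Proof.* The pairs consisting of a regular tuple and a divisor that violates the assertion form a Borel set. (The distributions satisfying (7) form a compact metrizable set for each $M$.) The set of exceptional regular tuples is its projection. It is therefore analytic, and hence universally measurable [17].

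Identify the real even polynomials $t$ of degree less than $2\kappa$ with $\mathbb R^\kappa$. We show that the exceptional set is null on every slice $\{f+t(D)\psi\}$. Suppose that it is not.

*Choice of a sequence.* The regular points of the slice are covered by countably many small balls, on each of which Lemma 2 labels the zeros. One ball contains a set $E$ of exceptional points with positive outer measure. For each $t\in E$ choose a violating divisor $g^t$, with index set $S(t)$ and polynomials $P_i^t$.

By a countable subdivision of $E$, we may assume the following.

- The order of $G^t$ at $0$ is independent of $t$.
- For each $i\le j$, the list of multiplicities of the roots of $P_i^t$ is independent of $t$.
- For a single $M$, every $G^t$ satisfies (7) and, by (ii),

$$\iint_{|w|<2}\bigl|\rho^{-1}\log|G^t(\rho w)|-\eta_{g^t}(v)\bigr|\,du\,dv\le\delta/8,\qquad\rho\ge M. \tag{9}$$

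Let $\lambda(t)$ list the distinct roots of each of $P_0^t,\dots,P_j^t$, in the order of the fixed multiplicities. Let $\xi(t)$ consist of $\lambda(t)$ and the endpoints of the hull of $g^t$. Apply Lemma 5 with $\gamma=\delta/(10\Lambda)$, noting that $\gamma\kappa\ge0.7>\log2$.

Move the origin of the slice so that the limit point is $t=0$, and let $g=g^0$. A superscript $\nu$ will refer to the divisor $g^{t_\nu}$. Put $\rho=n_\nu/\Lambda$, so that

$$|t_\nu|\ge e^{-\delta\rho/10}. \tag{10}$$

*Comparison of the divisors.* For $|s|\le s_0$, with $s_0$ small and fixed, let

$$\Theta_s=G_{t_\nu+s}/G^\nu_s .$$

The two index sets agree up to $n_\nu$. By (2), $\Theta_s$ is therefore holomorphic and has no zeros in $|w|<2\rho$ when $\nu$ is large.

The integral of $\bigl|\log|(w-a)/(w-b)|\bigr|$ over this disc is at most $4\pi\rho|a-b|$. By (1), the integral of $\bigl|\log|G_{t_\nu}/G|\bigr|$ over it is thus $O(\rho)$. Using (9) for $G$ and $G^\nu$, together with the convergence of the hulls, we obtain

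$$\iint_{|w|<2}\bigl|\rho^{-1}\log|\Theta_0(\rho w)|\bigr|\,du\,dv\le\delta/4+o(1).$$

Since $\log|\Theta_0|$ is harmonic, the mean-value property gives $|\Theta_0|\le e^{\delta\rho/8}$ on $|w|\le\rho$ for large $\nu$.

The quotient $\Theta_s/\Theta_0$ involves only factors with $n>n_\nu$. By (1) and (2), it tends to $1$ uniformly for $|w|\le\rho$ and $|s|\le s_0$. Each Taylor coefficient $\Theta^{(r)}$ of $\Theta_s$ in $s$ is therefore $O(e^{\delta\rho/8})$ on $|w|\le\rho$.

For $l\le i\le j$, comparison of coefficients gives

$$P_i^\nu\,Y_{l,t_\nu}=\sum_{r\le l}\Theta^{(l-r)}\,P_i^\nu Y_r^\nu,\qquad|w|\le\rho .$$

Each $P_i^\nu Y_r^\nu$ is the transform of a distribution vanishing on $J$, and so is $P_iY_l$. By (4), all these functions satisfy a bound (7) that is uniform in $\nu$.

Let $\varphi\in C_c^\infty(J_\delta)$ and $\check\varphi(u)=\int\varphi(x)e^{ixu}dx$. Lemma 4 and (10) give

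$$\int_{-\rho}^{\rho}\bigl(P_i^\nu Y_{l,t_\nu}-P_iY_l\bigr)\,\check\varphi(u)\,e^{-\delta u^2/(4\rho)}\,du=o(|t_\nu|). \tag{11}$$

*Passage to the limit.* Put $\epsilon_\nu=|t_\nu|+|\lambda(t_\nu)-\lambda(0)|$. Along a subsequence,

$$\epsilon_\nu^{-1}\bigl(t_\nu,\ \lambda(t_\nu)-\lambda(0)\bigr)\to(q,\dot\lambda)\ne(0,0).$$

If $P_i=\prod_a(w-\lambda_{ia})^{d_{ia}}$, then

$$\frac{P_i^\nu-P_i}{\epsilon_\nu}\to\dot P_i=-P_i\sum_a\frac{d_{ia}\dot\lambda_{ia}}{w-\lambda_{ia}} .$$

Divide (11) by $\epsilon_\nu$. By (4) and Cauchy's estimates, the difference quotients are bounded on the real line by a fixed polynomial, while $\check\varphi$ decreases rapidly. Dominated convergence therefore applies. In the limit we use (6), whose lower terms are annihilated on $J$ by $P_i(D)$. The result is

$$\dot P_i(D)y_l+(l+1)(qP_i)(D)y_{l+1}=0\quad\text{on }J_\delta,\qquad l\le i\le j. \tag{12}$$

Suppose that $q=0$. Then $\dot P_i(D)$ annihilates $y_0,\dots,y_i$ on $J_\delta$, and hence on $J$. By the minimality of $P_i$, it follows that $\dot P_i=0$ for every $i$. Thus $\dot\lambda=0$, which is impossible. So $q\ne0$.

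Finally, $P_i$ divides $\sigma_i\dot P_i$. Applying $\sigma_i(D)$ to (12) with $l=i$ gives (8). This contradicts the choice of $g$. ∎

**Lemma 7:** *For almost all tuples the following holds. If a divisor $g$ vanishes on an interval $J$ with rational endpoints, then there is a real polynomial $p\ne0$ such that $g_{sp}$ vanishes on $J$ for all small complex $s$.*

*Proof.* Assume the conclusion of Lemma 6 for all $j$ and all rational $J$ and $\delta$. We have $y_0=0$ on $J$, so $P_0=1$. If $y_0,\dots,y_j$ are exponential polynomials on $J$, then (8) shows that $y_{j+1}$ is one on every $J_\delta$, and hence on $J$. By induction, all the $P_i$ are defined.

Now fix $\delta=|J|/4$. For each $j$, Lemma 6 gives a real polynomial $q_j$ with $|q_j|=1$ and with degree bounded independently of $j$. By analyticity, (8) holds on all of $J$. Therefore

$$P_{i+1}\ \text{ divides }\ q_j\sigma_iP_i,\qquad i\le j .$$

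If $P_i$ divides $q_j^{2i}$, then $\sigma_i$ divides $q_j$, and so $P_{i+1}$ divides $q_j^{2i+2}$. Thus $P_i$ divides $q_j^{2i}$ for all $i\le j$.

Let $q$ be a limit point of the $q_j$, and put $p=q^2$. Then $P_i$ divides $p^i$, so $p(D)^iy_i=0$ on $J$ for every $i$. By (5), every Taylor coefficient of $s\mapsto g_{sp}$ vanishes on $J$. ∎

### 6. Exchange of zeros

Given a gap of $g$, call a zero of $G$ *essential* if it is not a common zero of $G_-$ and $G_+$. The hull of $g_-$ is shorter than that of $g$. By (ii), *there are infinitely many essential zeros*.

**Lemma 8:** *Let a divisor $g$ have the gap $J$. Let $p\neq0$ be a real polynomial such that $g_{sp}$ vanishes on $J$ for all small $s$. Let $z$ and $z'$ be zeros of the same function $\Phi\in\{F,F^*\}$, neither of them a root of $p$. If $G(z)=0$ and $G(z')\ne0$, then $z$ is not essential.*

*Proof.* Put $\mu=-\Phi/(p\Psi)$. The zeros of $\Phi+sp\Psi$ are the common zeros of $\Phi$ and $p$, which do not move, together with the solutions of $\mu(w)=s$. The same holds for $\Phi^*$ and $\mu^*$.

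The critical values of $\mu$ and $\mu^*$ form a countable set that does not contain $0$. Join $z'$ to $z$ by a path avoiding the countably many points at which $\mu$ has a pole or takes one of these values. The image of this path under $\mu$ is a loop in the $s$ plane, based at $0$.

Apply Lemma 2 to a ball containing $sp$ for every $s$ on the loop. All but finitely many of the $\zeta_n(sp)$ are single valued on a disc containing the loop, and they satisfy (1) there. The other moving zeros stay bounded, and along the loop they are simple solutions of $\mu=s$ or $\mu^*=s$. They can therefore be continued around the loop. They return permuted within each factor of $\Pi$, and $z'$ is carried to $z$.

Formula (3) now continues $G_{sp}$ around the loop, with a bound of the form (4). By the identity theorem, the corresponding distributions continue to vanish on $J$. We arrive at a distribution $h$ that vanishes on $J$ and satisfies

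$$bH=aG$$

for some coprime polynomials $a$ and $b$.

Since $z'$ was not among the zeros being followed, $H(z)\ne0$. Hence $b(z)=0$ and $a(z)\ne0$.

The last step is Greenaway's argument [3]. Differential operators do not enlarge supports, so the identity $b(D)h=a(D)g$ holds separately on each side of $J$. Thus $bH_\pm=aG_\pm$, and $G_\pm(z)=0$. ∎

Shrinking a gap does not change $g_\pm$, so gaps may be taken to have rational endpoints. Since $p$ has finitely many roots, Lemmas 7 and 8 give the following.

**Lemma 9:** *For almost all tuples, every divisor $g$ with a gap has the following property. For each of the $2m$ factors $\Phi$ of $\Pi$, either $G$ vanishes at all but finitely many zeros of $\Phi$, or only finitely many zeros of $\Phi$ are essential zeros of $G$.*

It remains to remove the finite exceptions. Call a divisor *elementary* if, for each factor $\Phi$, the function $G$ vanishes either at finitely many or at all but finitely many zeros of $\Phi$.

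**Lemma 10:** *For almost all tuples, every elementary divisor $g$ with a gap has the following property. For each factor $\Phi$, either $G$ vanishes at every zero of $\Phi$, or no zero of $\Phi$ is an essential zero of $G$.*

*Proof.* It suffices to treat $\Phi\in\{F,F^*\}$. The exceptional set is analytic, as in Lemma 6. We show that it has only countably many regular points on each line $\{f+s\psi\}$.

Suppose that it has uncountably many. For each, choose a violating divisor $g^s$, translated so that its hull begins at $0$. Only countably many index sets belong to elementary divisors. We can therefore find uncountably many of these points in one neighborhood labeled by Lemma 2, all with the same index set, the same order of $G^s$ at the origin, and the same rational gap $J$. One of these points is a limit of the others. Call it $s=0$, and put $g=g^0$.

The functions $G_s$ and $G^s$ have the same zeros. The hull of $g_s$ lies in that of $g$, and by (1) and (ii) it has the same length. So it too begins at $0$. By (iii), $g_s$ is a multiple of $g^s$.

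Thus $g_s$ vanishes on $J$ for a sequence of nonzero $s$ tending to $0$, and hence for all small $s$. Lemma 8 with $p=1$ contradicts the choice of $g$. ∎

### 7. Completion of the proofs

Take a regular tuple for which the conclusions of Lemmas 9 and 10 hold.

*Proof of Theorem 3.* The zeros of $G$ are nonreal, so by hypothesis they are all essential. By Lemma 9, $g$ is elementary. By Lemma 10, $G$ vanishes at all or at none of the zeros of each factor of $\Pi$. The conclusion follows from (iii). ∎

*Proof of Theorem 1.* Here $m=1$ and $GG^*=FF^*$. For each zero $z$ of $F$, exactly one of $z$ and $\overline z$ is therefore a zero of $G$.

Suppose that $g$ agrees with a polynomial, possibly zero, on an open subinterval of its hull. Then, for some $d$, the distribution $h=D^dg$ is a divisor with a gap. Its transform $H=w^dG$ has infinitely many essential zeros, and infinitely many of them belong to one factor $\Phi\in\{F,F^*\}$.

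By Lemma 9, $G$ vanishes at all but finitely many zeros of $\Phi$. It then vanishes at only finitely many zeros of $\Phi^*$, so $h$ is elementary. By Lemma 10, $G$ vanishes at every zero of $\Phi$, and hence at no zero of $\Phi^*$.

By (iii), $G=Ce^{icw}\Phi$ with $c$ real. Equality of the moduli gives $|C|=1$, so $g\approx f$. ∎

## APPENDIX B. PROOF OF THEOREM 2

After a translation and a reflection, $A=[0,\alpha]\cup[\beta,L]$ with $\beta-\alpha<L-\beta$. Choose $x_1\in(0,\alpha)$ and $x_2\in(\beta,L)$ such that $\beta<(x_1+x_2)/2$, and put $\ell=x_2-x_1$. Then

$$\cos\frac{\pi(x-x_1)}{\ell}>0,\qquad\alpha\le x\le\beta. \tag{13}$$

We first describe the effect of flipping one pair of zeros. Let $f\in L^2(A)$ be real, and let $F$ vanish at $z=b+ia$, where $b>0$. Then $F$ also vanishes at $-\overline z$. Define

$$r(x)=e^{-ax}\Bigl(\cos bx-\frac ab\sin bx\Bigr)\quad(x>0),\qquad r(x)=0\quad(x\le0),$$

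and put

$$g=f-4a\,f*r. \tag{14}$$

For $x>0$, the function $r$ is a combination of $e^{izx}$ and $e^{-i\overline zx}$. Hence $g$ vanishes outside $[0,L]$. A computation for large negative $v$, followed by analytic continuation, gives

$$G(w)=F(w)\,\frac{(iw-a)^2+b^2}{(iw+a)^2+b^2}.$$

Thus $|G|=|F|$ on the real line.

Let $\chi_\epsilon\ge0$ be smooth, have integral one, and be supported in $[-\epsilon,\epsilon]$. Consider

$$f(x)=\chi_\epsilon(x-x_1)+\theta\,\chi_\epsilon(x-x_2)+\epsilon\,1_A(x),\qquad|\theta-1|\le\theta_0 .$$

As $\epsilon\to0$, $F$ tends locally uniformly to $e^{-iwx_1}(1+\theta e^{-iw\ell})$. This limit has a simple zero at $(\pi-i\log\theta)/\ell$.

Choose $\theta_0$ small, and then $\epsilon$ small. By Rouché's theorem, $F$ has a nearby simple zero $b+ia$ that depends continuously on $\theta$. Its imaginary part $a$ is positive at $\theta=1-\theta_0$ and negative at $\theta=1+\theta_0$. By (13), there are constants $c,C>0$, independent of $\theta$, such that

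$$f*r\ge c\quad\text{on }[\alpha,\beta],\qquad|f*r|\le C\quad\text{on }[0,L].$$

Now choose $\theta$ so that $a<0$ and $4|a|C<\epsilon/2$. By (14), $g\ge\epsilon/2$ on $A$ and $g\ge4|a|c$ on the gap. Hence $g$ is nonnegative and its support is all of $[0,L]$, so it is not equivalent to $f$.

The simple zero $z$, and with it $g$, depends continuously on $f$ in the supremum norm. The conclusion therefore holds throughout a ball about $f$. ∎
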